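# WEAK STABILITY AND MOMENT STABILITY OF SMALL-STEPSIZE ADAPTIVE FILTERING ALGORITHMS UNDER POLYNOMIAL MODEL MISMATCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** When model mismatch multiplies the estimate of an adaptive filter, the limit ordinary differential equation (ODE) can misjudge stability until the stepsize is exponentially small in the filter length. This work compares weak stability with moment stability without relying on that ODE. The coefficient matrices are assumed to be polynomials of fixed degree in finitely many independent log-concave inputs, with mean of norm at most one. Let $R$ bound the dimensions, memory, and coefficients, and let the stepsize satisfy $\varepsilon\le R^{-C}$. We prove that, on the ODE time scale, the almost sure growth rate and all moment growth rates of order at most $R$ differ by at most $C(\log R+\log\log(1/\varepsilon))/\log(1/\varepsilon)$. No excitation, positivity, or irreducibility is required. The order of the bound is attained when $\varepsilon\ge\exp(-R^{1/10})$. Within this class, we then determine the stability margin for independent nondegenerate data, up to the same error. We also find the exact exponential order of the critical stepsize for long filtered-x algorithms in slow-adaptation form whose ODE is uniformly stable although the phase condition fails.

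**Key words.** adaptive filtering, model mismatch, recurrence, Lyapunov exponent, pseudospectrum

**AMS subject classifications.** 93E15, 93E11, 62L20, 37H15

## 1. Introduction

In noise cancelation and laser beam control, the output of an adaptive filter reaches the sensor through an imperfectly modeled actuator. Motivated by such systems, Fitzpatrick, Yin, and Wang [10] asked how much mismatch an adaptive filtering (AF) algorithm tolerates, and which kinds of convergence survive it. They proposed weak stability, or recurrence, as a less demanding alternative to mean square convergence.

In [10] the mismatch does not involve the current estimate. It shifts the equilibrium but leaves the mean matrix positive definite. An actuator error does multiply the estimate. The mean matrix can then be far from normal, and the limit ODE may amplify a perturbation by a factor exponential in the filter length before damping it. Unless the stepsize is exponentially small, the fluctuations of the algorithm can feed this amplification indefinitely.

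Weak stability is then governed by the Lyapunov exponent of a large random matrix product, a quantity that is intractable in general [23]. Moments are much easier to estimate, but they may be dominated by rare paths. The question is whether weak stability tolerates substantially more mismatch than mean square stability does.

Our main result, Theorem 3.1, shows that under slow adaptation it does not. It applies when the coefficient matrices are polynomials of fixed degree in finitely many independent log-concave inputs, and the stepsize $\varepsilon$ is below a fixed negative power of the problem size $R$. With the mean matrix normalized, the two stability margins differ by at most a constant times

$$\frac{\log R+\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

The constant depends only on the degree. The class contains Gaussian and uniform inputs, tapped delay lines, multichannel filters, and finite Volterra mismatch. Invariant subspaces and arbitrarily degenerate noise are allowed.

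The proof constructs a seminorm in which every vector grows at the top moment rate. In this seminorm a long matrix product is close to a polynomial of comparatively low degree in the inputs. Such a polynomial is rarely much smaller than its moments.

Section 2 formulates the problem and reviews earlier work. Section 3 proves the comparison theorem. Section 4 uses it to compute margins for independent data and for long filters. Section 5 shows that the bound is sharp and that a regularity assumption on the data is necessary.

## 2. Preliminary considerations

### 2.1. Problem formulation

Consider

$$\theta_n=\theta_{n-1}+\varepsilon\varphi_n(y_n-\psi_n'\theta_{n-1}),\qquad \theta_n\in\mathbb R^r. \tag{2.1}$$

Here $\varphi_n$ is the regressor supplied by the model, and $\psi_n$ is the regressor through which the estimate actually acts. Thus $\psi_n-\varphi_n$ is the mismatch. We treat the more general recursion

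$$\theta_n=(I-\varepsilon A_n)\theta_{n-1}+\varepsilon q_n \tag{2.2}$$

under the following conditions, in which $R\ge2$ and $k\ge1$.

**(A1)** The inputs $\xi_n\in\mathbb R^d$ are independent and identically distributed. Their coordinates are independent and have log-concave densities with mean 0 and variance 1.

**(A2)** $A_n=\mathcal A(\xi_{n-m+1},\dots,\xi_n)$, where $\mathcal A$ is a real matrix polynomial of degree at most $k$. Moreover, $r,m,d\le R$, the mean $A=EA_n$ satisfies $\|A\|\le1$, and $\|\mathcal A(w)\|\le R(1+|w|_\infty)^k$ for all complex $w$.

**(A3)** The sequence $\{(\xi_n,q_n)\}$ is stationary and ergodic, and $E\log^+|q_0|<\infty$.

The condition $\|A\|\le1$ only fixes the unit of $\varepsilon$. Observation noise and the additive mismatch of [10] are contained in $q_n$.

*Example 2.1.* Let $\varphi_n=(\xi_n,\dots,\xi_{n-r+1})'$. Let $\psi_n$ be the delay line formed from $v_n=f(\xi_n,\dots,\xi_{n-L})$, where $f$ is a fixed polynomial. After rescaling by a constant, (A2) holds with $m=r+L$ and $R=O(r)$.

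We write $\|X\|_p$ for the $L^p$ norm of the Euclidean or operator norm of $X$. Put $\Phi_n=(I-\varepsilon A_n)\cdots(I-\varepsilon A_1)$ and

$$\gamma_0=\lim_n\frac{E\log\|\Phi_n\|}{\varepsilon n},\qquad \gamma_p=\limsup_n\frac{\log\|\Phi_n\|_p}{\varepsilon n}\quad(p>0).$$

The first limit is also an infimum, and it equals $\lim_n(\varepsilon n)^{-1}\log\|\Phi_n\|$ with probability one (w.p.1) [12]. Multiplying every factor by a leakage $e^{-\varepsilon\mu}$ subtracts $\mu$ from all exponents. Thus $-\gamma_0$ and $-\gamma_p$ are stability margins.

Call (2.2) *weakly stable* if every solution approaches one stationary ergodic solution w.p.1. The iterates are then stable in distribution and visit every sufficiently large ball with positive frequency. Call (2.2) *divergent* if $|\theta_n|\to\infty$ exponentially w.p.1 for Lebesgue almost every $\theta_0$.

**LEMMA 2.2.** *Under* (A1)–(A3), *the algorithm is weakly stable if $\gamma_0<0$ and divergent if $\gamma_0>0$.*

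*Proof.* The first assertion follows from [6, Theorem 1.1]. For the second, fix a path on which $\|\Phi_n\|\ge e^{2cn}$ eventually, where $c>0$. The initial values for which $|\theta_n|\le e^{cn}$ lie in a slab of width $2e^{-cn}$. Apply the Borel–Cantelli lemma in each ball, and then Fubini's theorem. □

### 2.2. Review of existing results

For a fixed system, averaging describes the limit $\varepsilon\to0$ [14], and Arnold's formula connects sample and moment exponents as $p\to0$ [1]. Nascimento and Sayed [17] showed that the almost sure and mean square rates of the least mean squares algorithm differ, although they agree for vanishing stepsizes. The moment bounds in [9, 13] are upper bounds, with stepsize restrictions that depend on a Lyapunov matrix or on excitation constants. What is needed here is a lower bound on $\gamma_0$ that is uniform over systems of growing dimension.

Pinsky and Wihstutz [19] found fractional-power noise effects in nilpotent systems of fixed dimension. For pseudospectra, see [20, 22], and for static random perturbations of Toeplitz matrices, see [3]. The $90^\circ$ phase condition for filtered-x algorithms goes back to Morgan [16]. Fraanje, Verhaegen, and Elliott [11] related the convergence of these algorithms to Toeplitz pseudospectra.

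Our seminorm is related to Barabanov's extremal norms [2] and is obtained by a limiting device of Patterson [18]. Using algebraic identities to get estimates that depend only on the dimension is in the spirit of [4, 7].

## 3. Almost sure and moment exponents under model mismatch

Throughout, set

$$\lambda=\log(1/\varepsilon),\qquad \eta=\frac{\log(R\lambda)}{\lambda}.$$

**THEOREM 3.1.** *For each $k$ there is a constant $C_k$ with the following property. If* (A1) *and* (A2) *hold, $0<\varepsilon\le R^{-C_k}$, and $0<p\le R$, then*

$$\gamma_0\le\gamma_p\le\gamma_0+C_k\eta. \tag{3.1}$$

By Jensen's inequality, it suffices to prove the upper bound for $p=R$.

We use three generic bounds, which may increase from line to line:

- $C$ depends only on $k$.
- $Q$ has the form $(R\lambda)^C$.
- $\Lambda$ has the form $\exp(R^C\lambda)$.

Since $C_k$ is chosen last, each $Q$ below is smaller than any prescribed negative power of $\varepsilon$.

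### 3.1. Polynomial inequalities and truncation

The Carbery–Wright inequality [8, Theorem 8] states that a nonzero real polynomial $g$ of degree at most $D$ in a log-concave random vector satisfies

$$P(|g|\le s^D\|g\|_p)\le CpDs\qquad(s>0,\ p\ge1). \tag{3.2}$$

The constant is absolute. We also use standard facts about a log-concave density with mean 0 and variance 1 [15]. It is at most 1, it is bounded below by an absolute constant on $[-1/9,1/9]$, and its tails satisfy $P(|\xi|>t)\le e^{1-t}$.

**LEMMA 3.2.** *Let $\xi$ be real, with density at most $2$ and $E\xi^2\le1$. Let $f$ be a nonzero polynomial of degree at most $D$ with values in a complex normed space. Then for $w\in\mathbb C$,*

$$\big\|\log^+(|f(w)|/|f(\xi)|)\big\|_2\le D\log(C(1+|w|)).$$

*Proof.* A norming functional for $f(w)$ reduces the claim to scalar $f$. For each root $\alpha$,

$$\log\frac{|w-\alpha|}{|\xi-\alpha|}\le\log(1+|w|+|\xi|)+\log^+\frac1{|\xi-\alpha|}.$$

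The right side has $L^2$ norm at most $\log(C(1+|w|))$. Sum over the roots. □

Each input coordinate enters $\Phi_n$ with degree at most $km$. Hence *freezing* one coordinate at the value $w$ increases $E\log\|\Phi_n\|$, or $\log\|\Phi_nx\|_p$, by at most $km\log(C(1+|w|))$.

Let $E_t$ denote expectation with the coordinates conditioned to lie in $[-t,t]$. There is a $t\le Q$ such that every nonzero polynomial $f$ of degree at most $km$ in one coordinate satisfies

$$E|f|^p\le(1+\varepsilon^2)E_t|f|^p,\qquad E\log|f|\ge E_t\log|f|-\varepsilon^2. \tag{3.3}$$

For the first inequality, Lemma 3.2 gives $|f(w)|^p\le(C(1+|w|))^{kmp}E_t|f|^p$, which we integrate over $|w|>t$. For the second, choose $w\in[-t,t]$ with $\log|f(w)|\ge E_t\log|f|$. By Lemma 3.2 and the Cauchy–Schwarz inequality, the loss on $\{|\xi|>t\}$ is at most $km\log(C(1+t))e^{(1-t)/2}$.

Apply (3.3) to one coordinate at a time. Truncation lowers $\gamma_p$ by at most $d\varepsilon$ and raises $\gamma_0$ by at most $d\varepsilon$. We may also arrange that $\|E_tA_n\|\le2$. **For the rest of this section the inputs are truncated.** They remain independent and log-concave, and Lemma 3.2 still applies.

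Now $\|A_n\|\le Q$. Since $\|\Phi_n\|\ge|\det\Phi_n|^{1/r}$, we have

$$-3\le\gamma_0\le\gamma_p\le Q. \tag{3.4}$$

**LEMMA 3.3.** *Let $\bar A$ and $Z_i$ act on a Hilbert space of dimension at most $r$. Suppose that $\bar A$ is deterministic with $\|\bar A\|\le5$. Suppose that $Z_i$ is a centered function of $(\xi_{i-m+1},\dots,\xi_i)$ with $\|Z_i\|\le\varepsilon^{-1/10}$. Then a product of $n$ consecutive factors $I-\varepsilon\bar A-\varepsilon Z_i$ has $L^p$ norm at most $2e^{8\varepsilon n}$.*

*Proof.* Cut the product into blocks of length $\ell=\lceil\varepsilon^{-1/2}\rceil$, the last possibly shorter. Let $W$ be the sum of the $Z_i$ in a block. The terms of order at least two in the block product total $O(\varepsilon^{4/5})$. Its norm is therefore at most $\exp(6\varepsilon\ell+\varepsilon\|W\|)$.

A second moment computation in the Frobenius norm gives $E\|W\|\le(2m\ell r)^{1/2}\varepsilon^{-1/10}\le\ell$. Since $2p\varepsilon\|W\|\le1$, it follows that $Ee^{2p\varepsilon\|W\|}\le e^{4p\varepsilon\ell}$. Blocks of the same parity are independent, so the Cauchy–Schwarz inequality completes the proof. □

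### 3.2. Finite input records

Extend a record $w=(w_1,\dots,w_n)$, $w_i\in\mathbb C^d$, by zeros on both sides. Define

$$S(w)=\prod_{i=1}^{n+m-1}\big(I-\varepsilon\mathcal A(w_{i-m+1},\dots,w_i)\big),\qquad S_n=S(\xi_1,\dots,\xi_n),$$

with later factors on the left.

Put $\sigma=1/(20(k+1))$, and call $w$ *admissible* if $|w|_\infty\le t\varepsilon^{-\sigma}$. For admissible records of length at most $2m$, we have $\|S(w)-I\|\le1/10$. If $u$ is admissible and has length $m-1$, then

$$S(v,0^{m-1},w)=S(w)S(v),\qquad S(v,u,w)=S(u,w)S(u)^{-1}S(v,u). \tag{3.5}$$

To check the second identity, split each product at the end of $u$. The later factors do not depend on $v$, and the earlier ones do not depend on $w$.

For an admissible $w$ of length $m$, define

$$I-\varepsilon\widehat A(w)=S(w)S(w_1,\dots,w_{m-1})^{-1}.$$

Write $\widehat A_i=\widehat A(\xi_{i-m+1},\dots,\xi_i)$ and $\bar A=E\widehat A_i$. By (3.5),

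$$S_n=(I-\varepsilon\widehat A_n)\cdots(I-\varepsilon\widehat A_m)S_{m-1}. \tag{3.6}$$

The function $\widehat A$ is holomorphic, and

$$\|\widehat A(w)\|\le Q\quad(|w|_\infty\le t),\qquad \|\widehat A(w)\|\le Q\varepsilon^{-k\sigma}\quad(w\text{ admissible}). \tag{3.7}$$

Up to $O(Q\varepsilon)$, the matrix $\widehat A_m$ is the difference of the sums of the matrices $\mathcal A$ appearing in $S_m$ and in $S_{m-1}$. The first $m-1$ terms of the two sums coincide, and their last $m-1$ terms have the same means. The remaining term is $A_m$. Hence $\|\bar A\|\le3$.

For $n,n'\ge m$, two applications of (3.5) give

$$S_{n+n'}=S(\xi_{n+1},\dots,\xi_{n+n'})\,J\,S_n,\qquad J=S(\tilde u)^{-1}S(u,\tilde u)S(u)^{-1}. \tag{3.8}$$

Here $u$ and $\tilde u$ are the $m-1$ inputs before and after the cut, and $\|J\|\le2$. The outer factors are independent, so $2\|S_n\|_p$ is submultiplicative. Also, $\|S_n\|$ and $\|\Phi_n\|$ agree within a factor 2. Consequently,

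$$\|S_n\|_p\ge\tfrac12e^{\gamma_p\varepsilon n}\qquad(n\ge m). \tag{3.9}$$

### 3.3. A seminorm in which every vector grows

We shall use the following fact. A compact set of $r\times r$ matrices contains at most $r^2$ *generators* such that every member is a linear combination of them with coefficients of modulus at most one. Indeed, choose from the set a basis of its span with maximal determinant, and apply Cramer's rule.

**LEMMA 3.4.** *There is a nonzero Hermitian seminorm $|\cdot|_*$ on $\mathbb C^r$, with induced operator bound $\|\cdot\|_*$, such that*

(a) *$(E|S_nx|_*^p)^{1/p}\ge\Lambda^{-1}e^{\gamma_p\varepsilon n}|x|_*$ for all $x$ and $n\ge m$;*

(b) *$\|S_{m-1}\|_*\le\Lambda$ and $\|S_{m-1}^{-1}\|_*\le\Lambda$;*

(c) *$\|\bar A\|_*\le5$, and* (3.7) *holds for $\|\cdot\|_*$.*

*Proof. Step 1: a limiting seminorm.* For $\mu>\gamma_p$, define

$$|x|_\mu^p=\sum_{n\ge m}e^{-p\mu\varepsilon n}E|S_nx|^p,\qquad c_\mu=\max_{|x|=1}|x|_\mu .$$

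By (3.9), $c_\mu\to\infty$ as $\mu\downarrow\gamma_p$. Along a subsequence, $|\cdot|_\mu/c_\mu$ converges locally uniformly to a nonzero seminorm $|\cdot|_\circ$. Omitting finitely many terms of the series does not change the limit.

Let $w$ be admissible of length at most $2m$. By (3.5), $S_nS(w)$ is obtained from a copy of $S_{n+j}$, with $j\le3m$, by freezing $jd$ coordinates. Hence $\|S_nS(w)x\|_p\le\Lambda\|S_{n+j}x\|_p$. Summing over $n$ and passing to the limit gives $\|S(w)\|_\circ\le\Lambda$.

The eigenvalues of $S(w)$ are within $1/10$ of 1. By the Cayley–Hamilton theorem, its inverse is a polynomial in $S(w)$ of degree less than $r$, with coefficients at most $C^r$ in modulus. Therefore $S(w)^{-1}$, $J$, $\widehat A$, and $\bar A$ all have operator bound at most $\Lambda$ in $|\cdot|_\circ$.

*Step 2: growth.* Let $J_i$ be generators of the set of possible matrices $J$. By (3.8) and independence,

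$$\sum_{n'\ge m}e^{-p\mu\varepsilon n'}E|S_{n+n'}x|^p\le r^{2(p-1)}\sum_iE|J_iS_nx|_\mu^p .$$

Divide by $c_\mu^p$ and take the limit. The left side tends to $e^{p\gamma_p\varepsilon n}|x|_\circ^p$. Thus (a) and (b) hold for $|\cdot|_\circ$.

*Step 3: renorming.* By John's theorem there is a Hermitian $H\ge0$ with $|x|_\circ^2\le x^*Hx\le r|x|_\circ^2$. Take $N_0=\bar A$. Let the other $N_i$ be generators of the two families in (3.7), divided by $Q$ and $Q\varepsilon^{-k\sigma}$, respectively, so that $\sum_i\|N_i\|^2\le10$.

The map $\mathcal N(X)=\sum_iN_i^*XN_i$ preserves order on the $r^2$-dimensional space of Hermitian matrices. Its norm is at most 10, and $\mathcal N(H)\le\Lambda H$ by Step 1. Set

$$H_*=(I-\mathcal N/20)^{-1}H=\sum_{j\ge0}20^{-j}\mathcal N^j(H).$$

Then $H\le H_*$ and $\mathcal N(H_*)\le20H_*$. This gives (c) for $|x|_*^2=x^*H_*x$.

The eigenvalues of $I-\mathcal N/20$ are within $1/2$ of 1. By the Cayley–Hamilton theorem again, its inverse is a real polynomial in $\mathcal N$ of degree less than $r^2$, with coefficients at most $C^{r^2}$ in modulus. Thus $H_*\le\Lambda H$ for a larger $\Lambda$, and (a) and (b) carry over. □

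### 3.4. Proof of Theorem 3.1

All the matrices in Lemma 3.4 preserve the kernel of $|\cdot|_*$, so we work on the quotient Hilbert space. Fix $\Lambda$ as in that lemma, with $\log\Lambda\ge kR^3$. Put

$$n=\lceil\varepsilon^{-1}\lambda\log\Lambda\rceil,\qquad T=\varepsilon n,\qquad D=\lceil26T/(\sigma\lambda)\rceil,\qquad \varrho=\Lambda^{-1}e^{\gamma_pT}.$$

Then $2km\le D\le Q$, and $\varrho\ge e^{-4T}$ by (3.4).

*Step 1: polynomial approximation.* For complex $|z|\le\varepsilon^{-\sigma}$, let

$$Z_i(z)=z\big[\widehat A(z\xi_{i-m+1},\dots,z\xi_i)-E\widehat A(z\xi_{i-m+1},\dots,z\xi_i)\big],$$

$$\Psi(z)=\prod_{i=m}^n\big(I-\varepsilon\bar A-\varepsilon Z_i(z)\big).$$

By (3.6), $S_n=\Psi(1)S_{m-1}$. The coefficient of $z^j$ in $\Psi$ is a polynomial of degree at most $j$ in the inputs.

Lemma 3.4(c) gives $\|Z_i(z)\|_*\le Q\varepsilon^{-1/20}\le\varepsilon^{-1/10}$. By Lemma 3.3 and Cauchy's formula, the $j$th coefficient has $L^p$ norm at most $2e^{8T}\varepsilon^{\sigma j}$, measured in $\|\cdot\|_*$.

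Let $|x|_*=1$. Truncating the series at order $D$ gives a vector polynomial $f$ of degree at most $2D$ such that

$$(E|S_nx-f|_*^p)^{1/p}\le\Lambda e^{8T}\varepsilon^{\sigma D}\le\varepsilon^{\sigma D/2}\varrho. \tag{3.10}$$

*Step 2: typical growth.* By Lemma 3.4(a) and (3.10), some real coordinate $g$ of $f$ in an orthonormal basis has $\|g\|_p\ge\varrho/(4r)$. By (3.4), (3.6), and Lemma 3.4(b),(c), there is a $Q_0$ with $1\le Q_0\le Q$ such that $|\gamma_p|\le Q_0$ and, on every path, $\log|S_nx|_*\ge-Q_0T$.

Take $s=(pDQ_0\lambda)^{-1}$. By (3.2), (3.10), and Markov's inequality,

$$P\Big(|S_nx|_*<\frac{s^{2D}\varrho}{8r}\Big)\le CpDs+8r(\varepsilon^{\sigma/2}s^{-2})^D\le\frac{C}{Q_0\lambda}.$$

Since $\log(1/s)\le C\log(R\lambda)$ and $D\le CT/\lambda$, it follows that

$$E\log|S_nx|_*\ge\gamma_pT-\log(8r\Lambda)-2D\log(1/s)-CT/\lambda\ge(\gamma_p-C\eta)T. \tag{3.11}$$

*Step 3: iteration.* Inequality (3.11) holds for every unit vector. For independent copies $S^{(1)},S^{(2)},\dots$ of $S_n$, conditioning therefore gives

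$$E\log\|S^{(j)}\cdots S^{(1)}\|\ge j(\gamma_p-C\eta)T-O(1)\qquad(j\to\infty).$$

This product is obtained from $\Phi_{j(n+m-1)}$ by freezing $(j+1)(m-1)d$ coordinates at zero. Lemma 3.2 yields

$$\varepsilon(n+m-1)\gamma_0\ge(\gamma_p-C\eta)T-CR^3 .$$

Finally, $R^3\le T/\lambda$ and $\varepsilon m|\gamma_0|\le1$. This proves (3.1). □

## 4. Weak stability margins

We return to the untruncated inputs.

**COROLLARY 4.1.** *Assume* (A1)–(A3) *and $\varepsilon\le R^{-C_k}$.*

(a) *If $\gamma_2<0$, the algorithm is weakly stable.*

(b) *If $\gamma_2>C_k\eta$, it is divergent.*

(c) *If $\gamma_0<-C_k\eta$, $1\le p\le R/2$, and $q_0\in L^{2p}$, then $\sup_n\|\theta_n\|_p<\infty$ for every fixed $\theta_0$.*

*Proof.* Parts (a) and (b) follow from Theorem 3.1 and Lemma 2.2. In (c) we have $\gamma_{2p}<0$. Apply the Cauchy–Schwarz inequality to each term of the variation of constants formula. □

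Put $B=I-\varepsilon A$. Suppose that $|\mu|<2$ and that $\|(z+A)^{-1}\|\le\Gamma$ on $\operatorname{Re}z\ge\mu$, where $\Gamma\ge1$. Integrating $(1+\varepsilon z)^n(z+A)^{-1}$ around $\{\operatorname{Re}z\le\mu,\ |z|\le2\}$ gives

$$\|B^n\|\le2\Gamma e^{(\mu+2\varepsilon)\varepsilon n}. \tag{4.1}$$

### 4.1. Independent data

If $m=1$, then $e^{2\varepsilon\gamma_2}$ is the spectral radius of $E[(I-\varepsilon A_1)^{\otimes2}]$. One eigenvalue computation thus determines $\gamma_0$ within $C_k\eta$. For nondegenerate noise, the answer depends only on $A$.

Let $\alpha(\delta)$ be the largest real part of an eigenvalue of $-A+Y$ over complex $Y$ with $\|Y\|\le\delta$. This pseudospectral abscissa is attained with $Y$ of rank one. It also equals $\sup\{\operatorname{Re}z:\|(z+A)^{-1}\|\ge1/\delta\}$ [22].

**THEOREM 4.2.** *Assume* (A1) *and* (A2) *with $m=1$, and suppose that*

$$E|\operatorname{tr}(X(A_1-A))|^2\ge R^{-2}\|X\|_F^2\quad\text{for all }X.$$

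*There is a constant $C$, depending only on $k$, such that $|\gamma_0-\alpha(\sqrt\varepsilon)|\le C\eta$ whenever $\varepsilon\le R^{-C}$.*

*Proof.* Let $Y$ have rank one and attain $\alpha(\delta)$. By the hypothesis and duality, there is a centered complex function $\chi$ of $\xi_1$ with $E[\chi A_1]=-Y$ and $\|\chi\|_2\le R\delta$. Then

$$E\Big[\Phi_n\prod_{i\le n}(1+\chi(\xi_i))\Big]=(B+\varepsilon Y)^n.$$

For $\delta\le1$, the Cauchy–Schwarz inequality gives $\gamma_2\ge\alpha(\delta)-C\varepsilon-R^2\delta^2/(2\varepsilon)$.

Conversely, $x_n=\Phi_nx$ satisfies $x_n=B^nx-\varepsilon\sum_{i\le n}B^{n-i}(A_i-A)x_{i-1}$, with orthogonal terms. Hence $\gamma_2\le\mu$ whenever

$$\varepsilon^2E\|A_1-A\|^2\sum_{n\ge0}e^{-2\mu\varepsilon(n+1)}\|B^n\|^2<1.$$

For $\mu=\alpha(\delta)+1/\lambda$, the left side is at most $Q\varepsilon/\delta^2$ by (4.1). Thus, for a suitable $K=(R\lambda)^C$,

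$$\mu_1-1/\lambda\le\gamma_2\le\mu_2+1/\lambda,\qquad \mu_1=\alpha(\sqrt\varepsilon/K),\quad\mu_2=\alpha(K\sqrt\varepsilon).$$

By the three lines theorem, $\phi(\mu)=\log\sup_{\operatorname{Re}z\ge\mu}\|(z+A)^{-1}\|$ is convex. It satisfies $\phi(\alpha(\delta))=\log(1/\delta)$ and $\phi(2)\le0$. Since $\mu_1\ge-1$, comparison of slopes gives $\mu_2-\mu_1\le12(\log K)/\lambda$. Now apply Theorem 3.1. □

Every mean matrix can occur here. For example, take $\psi_n=A'\varphi_n+\tilde\varphi_n$, where $\varphi_n$ and $\tilde\varphi_n$ are independent standard Gaussian vectors.

### 4.2. Long filters with a mismatched path

The fluctuations of a tapped delay line are dependent and highly degenerate, so Theorem 4.2 does not apply.

Let $d=1$, and let $G$ and $\widehat G$ be fixed real polynomials of degree at most $L$. They represent the true and modeled paths, including any coloring of the input. In (2.1), let $\psi_n$ and $\varphi_n$ be the delay lines of length $r$ formed from $\sum_jG_j\xi_{n-j}$ and $\sum_j\widehat G_j\xi_{n-j}$, respectively. This is the slow-adaptation form of the filtered-x algorithm. We have $m=r+L$ and

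$$A=(a_{i-j})_{0\le i,j<r},\qquad a(\zeta)=\sum_ja_j\zeta^j=G(\zeta)\widehat G(1/\zeta).$$

Assume that $a$ is not constant. Regard $\zeta^L(z+a(\zeta))$ as having $2L$ roots on the Riemann sphere. Let $\rho_-(z)\le\rho_+(z)$ be the $L$th and $(L+1)$st smallest of their moduli. Define

$$\alpha_-=\max\{\operatorname{Re}z:\rho_-(z)=\rho_+(z)\},\qquad \alpha_+=-\min_{|\zeta|=1}\operatorname{Re}a(\zeta),$$

$$h(z)=\max\{0,\log\rho_-(z),-\log\rho_+(z)\},\qquad b(\mu)=\max_{\operatorname{Re}z\ge\mu}h(z)\quad(\mu>\alpha_-).$$

The spectra of $-A$ converge to the set $\{\rho_-=\rho_+\}$ as $r\to\infty$ [21]. Thus $\alpha_-<0$ means that the ODE has a spectral margin uniform in large $r$. The phase condition is violated when $\alpha_+>0$.

The function $h$ is continuous on $\operatorname{Re}z>\alpha_-$. It vanishes for large $|z|$ and for $\operatorname{Re}z>\alpha_+$. Suppose that $h(z)>0$, or that $z+a$ vanishes on the unit circle. Then $\rho_+(z)=e^{-h(z)}$ or $\rho_-(z)=e^{h(z)}$. Moving a corresponding root $\zeta$ slightly inward or outward, respectively, and setting $z=-a(\zeta)$ increases $h$. It follows that $b$ is continuous, positive, and strictly decreasing on $(\alpha_-,\alpha_+)$, with limit 0 at $\alpha_+$.

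Finite Toeplitz sections of a Laurent polynomial with no zero on the unit circle and winding number zero have uniformly bounded inverses for large $r$ [5, Chapter 3]. Applied to $z+a(e^s\zeta)$, this gives

$$|((z+A)^{-1})_{ij}|\le O(1)\,e^{-s(i-j)}\qquad\text{if }\rho_-(z)<e^s<\rho_+(z), \tag{4.2}$$

locally uniformly in $z$. By compactness, (4.1) holds with $\Gamma=e^{(b(\mu)+o(1))r}$ once $a$ is normalized by $\max_{|\zeta|=1}|a|\le1$.

Define $N_l=(a_{i-j+l}+a_{i-j-l})_{i,j}$ for $1\le l<m$. This is the coefficient of $\xi_0\xi_l$ in $\sum_nA_n$. The next lemma shows that these few noise directions detect the full growth of the resolvent.

**LEMMA 4.3.** *If $\operatorname{Re}z>\alpha_-$ and $h=h(z)>0$, then $\max_l|\operatorname{tr}((z+A)^{-1}N_l)|\ge e^{(h-o(1))r}$.*

*Proof.* Transposing if necessary, assume that $\rho_+=e^{-h}$. Let $F=(z+A)^{-1}$, with first column $x$ and first row $y$. By (4.2) with $s<0$, the entries $F_{ij}$ with $i\le j+L$ are bounded, and the same holds in dimension $r-1$. In particular, the $y_j$ and the Schur complement $1/x_0$ are bounded.

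The equation for the first column reads

$$\zeta^L(z+a(\zeta))\sum_ix_i\zeta^i=P_1(\zeta)+\zeta^{r+L}P_2(\zeta).$$

Here $P_1$ is monic of degree $L$, while $P_2$ has degree less than $L$ and coefficients $O(\max_{i\ge r-L}|x_i|)$.

Divide by the monic polynomial whose zeros are the $L+1$ smallest roots of $\zeta^L(z+a)$. Integrate over $|\zeta|=e^{-h'}$, where $0<h'<h$. The left side gives 0, and $P_1$ gives $2\pi i$. Hence

$$\max_{i\ge r-L}|x_i|\ge e^{(h-o(1))r}.$$

Let $f_\nu$ be the sum of the entries of $F$ with $i-j=\nu$. The Gohberg–Semencul formula [5, Chapter 3] gives

$$F_{ij}=F_{i-1,j-1}+(x_iy_j-y_{r-i}x_{r-j})/x_0\qquad(i,j\ge1).$$

Consequently, $f_\nu=(r-\nu)x_\nu+O(\max_{i>\nu}|x_i|)$ for $r-L\le\nu<r$. If $j_0$ is the largest exponent appearing in $a$, then for the same $\nu$,

$$\operatorname{tr}(FN_{\nu+j_0})=a_{j_0}f_\nu+O\big(1+\max_{\nu'>\nu}|f_{\nu'}|\big).$$

These are two triangular systems of fixed size with nonzero diagonal entries. The claim follows. □

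**LEMMA 4.4.** *Assume* (A1) *and* (A2), *and let $p=R^3$. If $\chi$ is a real function of $\xi_1,\dots,\xi_n$ with $E\chi^2=1$, then*

$$|E[\chi\operatorname{tr}S_n]|\le Cr\,e^{\gamma_p\varepsilon(n+m-1)}.$$

*Proof.* Let $f$ be a matrix polynomial of degree at most $km$ in one coordinate. By Markov's inequality for derivatives, $\|f\|$ is at least $1-1/p$ times its maximum over $[-1/9,1/9]$ on a subinterval of length $1/(Cpm^2)$. Hence $\|f(0)\|^p\le Cpm^2E\|f\|^p$.

Freeze the separating inputs as in section 3.4. The Cauchy–Schwarz inequality then gives

$$\|(E[\chi S_n])^j\|\le\|S^{(j)}\cdots S^{(1)}\|_p\le(Cpm^2)^{(j+1)md/p}\|\Phi_{j(n+m-1)}\|_p .$$

The prefactor is at most $C^{j+1}$. Taking $j$th roots bounds the spectral radius of $E[\chi S_n]$, and hence its trace. □

**THEOREM 4.5.** *Consider the filter of this subsection under* (A1) *and* (A3). *Let $r\to\infty$ with $\log(1/\varepsilon)/(2r)\to\beta\in(0,\infty)$.*

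(a) *If $\beta=b(\mu_0)$ with $\alpha_-<\mu_0<\alpha_+$, then $\gamma_p\to\mu_0$ for every fixed $p\ge0$.*

(b) *Suppose that $\alpha_-<0<\alpha_+$. For all large $r$, the algorithm is weakly stable if $\beta>b(0)$ and divergent if $\beta<b(0)$.*

*Proof.* Rescale $a$ and $\varepsilon$ so that $|a|\le1$ on the unit circle. Then (A2) holds with $k=2$ and $R=O(r)$. By Theorem 3.1, applied with $R^3$ in place of $R$, all exponents of order at most $R^3$ differ by $o(1)$.

Fix $\mu\in(\alpha_-,\alpha_+)$ with $\delta=\beta-b(\mu)>0$. Consider horizons $T=\varepsilon n\in[1,Kr]$, where $K$ is fixed.

*Step 1: an expansion.* Write each factor of $\Phi_n$ or $S_n$ as $B-\varepsilon Z_i$. Let $D_j$ be the sum of the terms containing exactly $j$ factors $Z_i$. The $Z_i$ are centered except within $m$ steps of the ends, and each of their fixed $L^p$ norms is $O(r)$.

The second moment of $D_j$ is a sum over $2j$ indices. A term vanishes if one index is at distance at least $m$ from the others and from both ends. Grouping the indices into clusters shows that $O((nm)^j)$ terms remain. Each term of $D_j$ contains $j+1$ powers of $B$, and the first and last merge under a trace. Thus (4.1) gives, for fixed $j$,

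$$\|D_j\|_2\le e^{\mu T+(b(\mu)-j\delta+o(1))r},\qquad \|\operatorname{tr}D_j\|_2\le e^{\mu T-(j\delta-o(1))r}\quad(j\ge1). \tag{4.3}$$

The first bound also holds for $j=0$.

The remainder after order $j$ is a sum over $i$ of products of three factors: the full product after time $i$, the matrix $-\varepsilon Z_i$, and the order-$j$ term before time $i$. The first has $L^8$ norm $O(e^{8T})$, by (3.3) and Lemma 3.3. The third is estimated as in (4.3). By Hölder's inequality, the remainder has $L^{4/3}$ norm at most $e^{(9K+\beta-j\delta+o(1))r}$. Taking $j$ large and fixed, we obtain

$$E\|\Phi_n\|\le e^{\mu T+(\beta+o(1))r},\qquad \|\operatorname{tr}(S_n-D_0-D_1)\|_{4/3}\le e^{\mu T-(2\delta-o(1))r}. \tag{4.4}$$

*Step 2: the upper bound.* Take $T\sim Kr$ in the first estimate of (4.4), and then let $K\to\infty$. This gives $\limsup\gamma_0\le\mu$ whenever $b(\mu)<\beta$.

*Step 3: the lower bound.* Choose $z$ attaining $b(\mu)$, and use

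$$(z+A)^{-1}=\varepsilon\sum_{j\ge0}(1+\varepsilon z)^{-j-1}B^j .$$

By (4.1) with a slightly smaller $\mu$, the terms with $\varepsilon j>Kr$ are negligible for large $K$. Lemma 4.3 therefore supplies $l$ and $j\le Kr/\varepsilon$ such that

$$|\operatorname{tr}(B^jN_l)|\ge e^{\mu\varepsilon j+(b(\mu)-o(1))r}.$$

Since $\|B^j\|\le e^{\varepsilon j}$ and $|\mu|\le1$, we have $\varepsilon j\ge b(\mu)r/3$ for large $r$.

Take $n=j-m+2$ and $\chi=(n-l)^{-1/2}\sum_{i=l+1}^n\xi_i\xi_{i-l}$. Then $E\chi=0$, $E\chi^2=1$, and $\|\chi\|_4\le e^{o(r)}$ by the count in Step 1. By cyclicity of the trace, the first-order term of $S_n$ satisfies

$$E[\chi\operatorname{tr}D_1]=-\varepsilon\sqrt{n-l}\,\operatorname{tr}(B^jN_l).$$

Its modulus is at least $e^{\mu T-(\delta+o(1))r}$, which dominates the error in (4.4). Lemma 4.4 and Theorem 3.1 now give

$$\liminf\gamma_0\ge\mu-3\delta/b(\mu).$$

Letting $\mu\downarrow\mu_0$ in the two bounds proves (a). If $\beta<b(0)$, then $\beta=b(\mu_0)$ for some $\mu_0>0$. If $\beta>b(0)$, Step 2 applies with some $\mu<0$. Lemma 2.2 gives (b). □

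*Example 4.6.* Let $\widehat G=1$ and $G=1+g\zeta$ with $g>1$, so that the model omits an echo. Every eigenvalue of $A$ equals 1, and the ODE is stable for all $g$ and $r$. Here $\alpha_-=-1$, $\alpha_+=g-1$, and $b(\mu)=\log(g/(1+\mu))$. In the sense of Theorem 4.5(b), the critical stepsize is $g^{-2r+o(r)}$.

## 5. Ramifications and further remarks

### 5.1. Sharpness

**THEOREM 5.1.** *There is a $c>0$ with the following property. For all large $r$ and all $\varepsilon$ with $\exp(-r^{1/10})\le\varepsilon\le1/r$, some system satisfying* (A1) *and* (A2), *with $m=d=1$, $k=2$, and $R=r$, has $\gamma_1-\gamma_0\ge c\eta$.*

*Proof.* Let $D$ be an even integer nearest to $r/\lambda$. Split the cyclic shift on $\mathbb R^r$ as $N+K$, where $N$ contains $D$ consecutive edges of the cycle and $K$ contains the others. Let $\xi_n$ be uniform on $[-\sqrt3,\sqrt3]$, and take

$$A_n=-\tfrac12K-\xi_nN-\tfrac12\varepsilon\xi_n^2N^2.$$

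The nonnegative matrix $K+\varepsilon N^2$ has a cycle of length $r-D/2$ and weight $\varepsilon^{D/2}$. Since $E\Phi_n=B^n$,

$$\gamma_1\ge\kappa_0/2-\varepsilon,\qquad \kappa_0=\varepsilon^{D/(2(r-D))}=e^{-1/2}+o(1).$$

A diagonal similarity can assign to the edges of the cycle any positive weights with product one. Put $\nu=D^{1/8}$ and $\kappa=\kappa_0(e^2/\nu)^{D/(r-D)}$. Give the edges of $N$ weight $\nu/\sqrt\varepsilon$. Give the two edges of $K$ adjacent to them weight $\kappa e^{-D}$, and all remaining edges weight $\kappa$. Let $M_n$ be the transformed matrix $I-\varepsilon A_n$.

Set $W_n=\sqrt\varepsilon\sum_{i\le n}\xi_i$ and $V_n=\exp(\nu W_nN)$. The matrix $V_n$ acts as the identity on the coordinates joined by edges of weight $\kappa$. Taylor's formula gives

$$\|V_n^{-1}M_nV_{n-1}\|\le1+\tfrac12\varepsilon\kappa+C\nu^3\varepsilon^{3/2}+\varepsilon e^{-D+\nu(|W_n|+|W_{n-1}|)}.$$

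Multiply these estimates up to $n=\lceil\sqrt D/\varepsilon\rceil$. Use $E\log\|V_n\|\le\nu\sqrt{\varepsilon n}$ and Hoeffding's bound $Ee^{2\nu|W_i|}\le2e^{6\nu^2\varepsilon i}$. The result is

$$\gamma_0\le\kappa/2+D^{-1/8}+C\nu^3\sqrt\varepsilon+2e^{-D+7D^{3/4}}\le\kappa/2+C/\lambda .$$

Finally, $\kappa_0-\kappa$ and $\eta$ are both of order $(\log r)/\lambda$ in the stated range. □

### 5.2. Rarely occurring mismatch

Boundedness and independence of the $A_n$ cannot replace (A1) and (A2). Split the cyclic shift as above with $D=1$. Let $A_n=-\frac12(K+\delta_nN)$, where the $\delta_n$ are independent Bernoulli variables with mean $e^{-r}$, and let $\varepsilon=e^{-r/2}$.

The mean matrix gives $\gamma_1\ge1/(2e)-\varepsilon$. Giving the edges of $K$ weight $1/10$ and the edge of $N$ weight $10^{r-1}$ shows that

$$\gamma_0\le\tfrac1{20}+\varepsilon^{-1}e^{-r}r\log10 .$$

The gap stays above $1/10$ for large $r$, although $\eta\to0$ with $R=r$.

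### 5.3. Concluding remarks

For polynomial mismatch of fixed degree driven by log-concave inputs, the weak and moment stability margins agree asymptotically whenever the stepsize decreases faster than every power of the problem size. By Theorem 5.1, no fixed power suffices. By Example 4.6, the common margin can differ from that of the limit ODE even at exponentially small stepsizes.

The constant $C_k$ has not been optimized, and Corollary 4.1 leaves the window $0\le\gamma_2\le C_k\eta$ undecided. Normalized algorithms, finite-alphabet inputs, coefficient matrices with infinite memory, and recursions containing delayed estimates are not covered.
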